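\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}[section]
\newtheorem{theo}{Theorem}[section]
\newcommand{\E}{{\bf E}}
\newcommand{\1}{{\bf 1}}
\newcommand{\wait}{\mathsf{wait}}
\newcommand{\pay}{\mathsf{pay}}
\newcommand{\go}{\mathsf{go}}
\newcommand{\pf}{\noindent{\bf Proof}\par}
\newcommand{\fin}{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title[Precision required for a constant payoff]{The precision required for a constant payoff in finite stochastic games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how close to optimal the strategies must be, in an $n$ stage finite zero-sum stochastic game with observed actions, to force an asymptotically constant expected payoff. For every $\delta>0$, a game with two non-absorbing states shows that an error $n^{-1+\delta}$ is too large, even when one player is exactly optimal. This is sharp: errors $\varepsilon_n$ are small enough in all finite games if and only if $\varepsilon_n\le n^{-1+o(1)}$. For the class of finite absorbing games the condition is $\varepsilon_n=o(n^{-1/2})$.
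\end{abstract}

\maketitle

\section{Presentation}

Consider a finite two-person zero-sum stochastic game. It has finitely many states and actions, a transition $q$, and a payoff $f$ with values in $[-1,1]$, which player 1 maximizes. At stage $m$ both players know the history $h_m=(s_1,i_1,j_1,\dots,s_m)$, and the payoff is $f_m=f(s_m,i_m,j_m)$.

Let $v_n(s)$ be the value of the $n$ stage game $\Gamma_n(s)$ with average payoff, and let $V_n=nv_n$, $V_0=0$. The recursive formula is nonexpansive, hence $\|V_{n+1}-V_n\|_\infty\le1$. By Bewley and Kohlberg \cite{BK1}, $v_n$ converges to some $v$.

A pair of strategies $(\sigma,\tau)$ in $\Gamma_n(s)$ induces the {\bf trajectory}
$$
\gamma_n(t)=\frac1n\,\E^s_{\sigma,\tau}\sum_{m=1}^{[tn]}f_m,\qquad t\in[0,1].
$$
Let $\Delta_n(\varepsilon)$ be the supremum of $|\gamma_n(t)-tv(s)|$ over all $s$, all $t$, and all pairs of $\varepsilon$-optimal strategies in $\Gamma_n(s)$. Given a sequence $\varepsilon_n\ge0$, we study the property
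$$
{\bf P}(\varepsilon_n):\qquad \Delta_n(\varepsilon_n)\longrightarrow0 .
$$

With a single player, the theorem of Sorin, Venel and Vigeral \cite{SVV} gives ${\bf P}(\varepsilon_n)$ for every $\varepsilon_n\to0$. We determine how much of this statement survives in finite games with two players.

For each $k\ge2$ we construct a game with four states, two of them absorbing, in which ${\bf P}(\varepsilon_n)$ holds if and only if $\varepsilon_n=o(n^{-1+1/k})$. With more states, errors just above this threshold allow a trajectory as close as we wish to $\min(t,1-t)$, although the value is $0$ (Theorems \ref{main} and \ref{exact}). A second family realizes every threshold $n^{-\alpha}$ with $\alpha\in(0,1)$ rational (Theorem \ref{rat}).

Section 5 shows that the first family is optimal in two respects. Every finite game tolerates an error $n^{-1+\delta}$ for some $\delta>0$ depending on the game, and every finite game with only one non-absorbing state tolerates $o(n^{-1/2})$.

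\section{Examples and comments}

1) In \cite{SVV} (Section 5.3), optimal strategies of a game with value $0$ induce the limit trajectory $\min(t,1-t)$. This is the largest trajectory compatible with the value and with the bounds on $f$. That game has infinitely many states and contains a separate subgame for each horizon. Sorin and Vigeral \cite{SV} give an absorbing game with compact action sets in which the limit trajectory is not unique.

2) For finite games, the published results that we know of are positive. Catoni, Oliu-Barton and Ziliotto \cite{COZ} prove that all pairs of optimal strategies of the discounted game yield an asymptotically constant payoff. In discounted absorbing games this is also true of all asymptotically optimal \emph{stationary} pairs, with no condition on the rate (\cite{SV}, Proposition 16). In $\Gamma_n$, some asymptotically optimal Markov pair yields a constant payoff: see Oliu-Barton \cite{OB} for absorbing games, and Ragel and Ziliotto \cite{RZ} for the general case. The strategies in our examples depend on the past through one real number.

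3) Several of our tools are borrowed. The matrix of Lemma \ref{delay} is a familiar source of fractional powers. It is essentially the one-state Purgatory game of Hansen, Ibsen-Jensen and Miltersen \cite{HIM}. Keeping a running account of the opponent's gains goes back to Blackwell and Ferguson \cite{BF}. Creating indifference by transfers in the continuation play is standard in repeated games, see Fudenberg, Levine and Maskin \cite{FLM}. The idea of controlling the drift of $v(s_m)$ by differentiating a semi-algebraic value with respect to the duration, used in Section 5.1, comes from \cite{COZ}.

\section{Main result}

Call a state $b$ a {\bf delay} of order $d\ge1$, with exits $a$ and $b^+$, if the payoff in $b$ is $1$, both action sets are $\{0,\dots,d\}$, and the next state is
$$
b\ \text{ if } i+j<d,\qquad a\ \text{ if } i+j=d,\qquad b^+\ \text{ if } i+j>d.
$$

Fix integers $k\ge2$ and $N\ge1$. The {\bf levels} of the game $G(k,N)$ are the multiples $r$ of $1/N$ in $[-1,1]$. The levels $\pm1$ carry absorbing states $a_{\pm1}$ with payoffs $\pm1$. Every other level carries two states $a_r$ and $b_r$. The state $b_r$ is a delay of order $k-1$ with exits $a_r$ and $a_{r+1/N}$. In $a_r$, the payoff and the next state are as follows (player 1 chooses the row):
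$$
\renewcommand{\arraystretch}{1.3}
\begin{array}{r|c|c|c|}
\multicolumn{1}{c}{}&\multicolumn{1}{c}{\wait}&\multicolumn{1}{c}{\pay}&\multicolumn{1}{c}{\go}\\ \cline{2-4}
\wait& r,\ a_r& r+\frac1N,\ a_r& r,\ b_r\\ \cline{2-4}
\pay& r-\frac1N,\ a_r& r,\ a_r& r-\frac1N,\ b_r\\ \cline{2-4}
\go& r,\ a_r& r+\frac1N,\ a_r& r,\ a_{r-1/N}\\ \cline{2-4}
\end{array}
$$
There are $4N$ states. For $N=1$, only two of them are non-absorbing.

\begin{theo}\label{main}
In $G(k,N)$ one has $v_n(a_0)=0$ for all $n$. Assume that $\varepsilon_n\,n^{1-1/k}\to\infty$. Then for $n$ large there are in $\Gamma_n(a_0)$ an optimal strategy of player 1 and an $\varepsilon_n$-optimal strategy of player 2 whose trajectory satisfies:

i) $\liminf_n\gamma_n(t)\ge t-Ct^2$ for all $t\in[0,1/2]$, where $C$ depends only on $k$ and $N$;

ii) $\limsup_n\,\sup_t|\gamma_n(t)-\min(t,1-t)|\le\sqrt{(k+1)/N}$.

In particular ${\bf P}(\varepsilon_n)$ fails, already for $N=1$.
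\end{theo}

The idea is the following. A stay in $b_r$ lasts about $n^{1-1/k}$ stages, so the play is kept mostly in the delays if player 2 chooses $\go$ with a probability slightly above $n^{-1+1/k}$. What player 1 can gain or lose in expectation by one choice in $a_r$ is then only slightly above $n^{1/k}$. Amounts of this size are recorded in an account and settled with the action $\pay$.

\medskip
\pf
We write $A_L\asymp B_L$ when the ratio stays between two positive constants for all $L\ge1$. The constants $c,C>0$, and those implicit in $O(\cdot)$, depend only on the game.

\smallskip
{\it Step 1: the values.} One has $V_L(a_r)=Lr$. Indeed, player 2 keeps every payoff at most $r$ by always waiting. If player 1 waits whenever he can, the level never decreases and every payoff is at least $r$. The delays are handled by the next lemma.

\begin{lem}\label{delay}
In a finite game, let $b$ be a delay of order $d$ with exits $a$ and $b^+$. Assume that $V_L(a)=Lr$ for all $L$, with $r<1$, and that $U_L:=V_L(b^+)-Lr\asymp L^\beta$, with $0<\beta\le1$. Then
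$$
W_L:=V_L(b)-Lr\asymp L^{\beta d/(d+1)}.
$$
For $L\ge1$ there is a mixed action $z_L$ which, used in $b$ by either player, makes the expectation of $1+V_L(\text{next state})$ equal to $V_{L+1}(b)$ whatever the opponent does. If both players use it, the probability of moving to $a$ is at most $2(d+1)/W_L$, and that of moving to $b^+$ lies between $c/U_L$ and $2(d+1)/U_L$.
\end{lem}

To prove the lemma, take $w,u>0$ and consider the symmetric matrix with entries $w$, $0$, $u$ for $i+j<d$, $i+j=d$, $i+j>d$. Let $\theta=w/u$, $\Sigma=1+\theta+\dots+\theta^d$ and $z(i)=\theta^i/\Sigma$. Against $z$, passing from column $j$ to column $j+1$ changes the payoff by $uz(d-j)-wz(d-j-1)=0$. So $z$ is equalizing for both players, and column $0$ shows that the value is $w-\pi$, where $\pi=w\theta^d/\Sigma$. Since $1\le\Sigma\le(d+1)\max(1,\theta^d)$,
\begin{equation}\label{pi}
\frac{\min(w,\,w^{d+1}/u^d)}{d+1}\le\pi\le\frac{w^{d+1}}{u^d}.
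\end{equation}
Under $(z,z)$ the pair $(i,j)$ has probability $\theta^{i+j}/\Sigma^2$, and at most $d+1$ pairs have a given sum. Hence
\begin{equation}\label{exit}
\Pr(i+j=d)\le\frac{(d+1)\pi}{w},\qquad
\frac{\theta^{d+1}}{\Sigma^2}\le\Pr(i+j>d)\le\frac{(d+1)\pi}{u}.
\end{equation}

Apply this with $(w,u)=(W_L,U_L)$. One gets $W_1=1-r$ and $W_{L+1}=1-r+W_L-\pi_L>0$. Thus $V_{L+1}(b)-V_L(b)=1-\pi_L$, which forces $\pi_L\le2$. The upper bound on $W_L$ now follows from (\ref{pi}).

For the lower bound let $w_L=\eta L^{\beta d/(d+1)}$, with $\eta>0$ so small that $\eta+w_L^{d+1}/U_L^d\le1-r$ for all $L$. Then $W_1\ge w_1$. The value of the matrix is nondecreasing in $w$, so $W_L\ge w_L$ implies
$$
W_{L+1}\ge1-r+w_L-w_L^{d+1}/U_L^d\ge w_L+\eta\ge w_{L+1}.
$$
Finally $\theta_L$ is bounded and $\theta_L^{d+1}\asymp1/U_L$, so (\ref{exit}) gives the bounds on the transitions. This proves the lemma.

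In $G(k,N)$ we obtain $U_L=L/N$ and $W_L\asymp L^{1-1/k}$ at each level $|r|<1$. Note also that $W_L\le2L$.

\smallskip
{\it Step 2: the strategies.} Put
$$
K=\min(n\varepsilon_n/4,\ n^{3/4}),\qquad y=\frac{\sqrt{Kn^{1/k}}}{n}.
$$
Then $n^{1/k}=o(yn)$, $yn=o(K)$ and $K=o(n)$. Take $n$ so large that $1\le2yn\le K$.

At stage $m$ write $L=n-m$, $U=U_L$, and $W=W_L$ for the current level. Let $g(\go)=-U$ and $g(\wait)=g(\pay)=W$. Let $x=W/(W+U)$, with $x=0$ if $L=0$.

The strategies $\sigma$ and $\tau$ use an account $Z_m$, with $Z_1=0$. In a delay both players use $z_L$ (any action if $L=0$). In $a_r$, $|r|<1$, there are three cases:
\begin{itemize}
\item if $Z_m<K$, they play $(\wait,\pay)$;
\item if $Z_m>3K$, they play $(\pay,\wait)$;
\item otherwise player 1 goes with probability $x$, player 2 goes with probability $y$, and each waits with the remaining probability.
\end{itemize}
The first two cases are {\bf settlements} and the third is a {\bf bet}. In these states, whatever actions are played,
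$$
Z_{m+1}=Z_m+f_m-r+\1_{\rm bet}\,y\,g(i_m).
$$
In all other states $Z_{m+1}=Z_m$.

Define
\begin{equation}\label{Y}
Y_m=\sum_{l<m}f_l+V_{n-m+1}(s_m)
\end{equation}
and $X_m=Y_m-Z_m$. Then $X_1=0$, and $Y_{n+1}$ is the total payoff. In a non-absorbing state $a_r$ one has $Y_{m+1}-Y_m=f_m-r+\1_{j_m=\go}\,g(i_m)$, so that
\begin{equation}\label{X}
X_{m+1}-X_m=(\1_{j_m=\go}-\1_{\rm bet}\,y)\,g(i_m).
\end{equation}
In the other states, the increment of $X$ has conditional mean $0$ as soon as one player conforms.

Suppose that player 1 uses $\sigma$, against any strategy. At a bet $g(i_m)$ has conditional mean $0$ and is conditionally independent of $j_m$. At a settlement $g(i_m)\ge0$. So $X$ is a submartingale. Moreover $Z$ does not decrease when $Z_m<K$, and it never decreases by more than $K$. Hence $Z\ge0$ and $\E Y_{n+1}\ge0$: the strategy $\sigma$ is optimal.

Suppose that player 2 uses $\tau$, against any strategy. The first factor in (\ref{X}) has conditional mean $0$, so $X$ is a martingale. Moreover $Z$ does not increase when $Z_m>3K$, and it never increases by more than $K$. Hence $Z\le4K$ and $\E Y_{n+1}\le4K\le n\varepsilon_n$: the strategy $\tau$ is $\varepsilon_n$-optimal.

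\smallskip
{\it Step 3: bets and settlements take negligible time.} From now on $(\sigma,\tau)$ is played. We count events in the first $T\le n/2$ stages, so that $n/2\le L\le n$. Let $B$ and $B'$ be the expected numbers of bets and of settlements.

By Lemma \ref{delay}, the expected number of increases of the level is at most $T\cdot4kN/n\le2kN$. The decreases outnumber the increases by at most $N$. So the level changes at most $(4k+1)N$ times in expectation. By the same lemma, the expected number of returns from some $b_r$ to $a_r$ is at most $CTn^{-1+1/k}$.

Whenever player 2 goes, either the level decreases or a stay in a delay begins. Every such stay, except perhaps the last, ends with a return or an increase. Therefore
\begin{equation}\label{B}
yB\le C(1+Tn^{-1+1/k})=O(n^{1/k}),
\end{equation}
and $B=o(n)$.

A settlement lowers $(Z-2K)^2$ by at least $K/N$. At a bet the increment of $Z$ has conditional mean $0$ and conditional variance $y^2WU=O(y^2n^{2-1/k})$. Hence
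$$
B'K/N\le4K^2+O(By^2n^{2-1/k})=4K^2+O(yn^2),
$$
and $B'=O(K+yn^2/K)=o(n)$.

Let $\Lambda$ be the number of stages $m\le T$ spent in $a_{-1}$. The payoff is $1$ in the delays and in $a_1$, so
\begin{equation}\label{loss}
\E\sum_{m=1}^T(1-f_m)\le2\,\E\Lambda+o(n).
\end{equation}

\smallskip
{\it Step 4: proof of i).} Take $T=[tn]$. The level can decrease only at a bet, where it does so with probability $xy\le Cn^{-1/k}y$. By (\ref{B}), $\Pr(\Lambda>0)\le Ct+o(1)$. Since $\Lambda\le tn$, (\ref{loss}) gives i).

\smallskip
{\it Step 5: proof of ii).} Take $T=[n/2]$. If $\Lambda>0$, then
$$
X_{T+1}\le Y_{T+1}\le(T-2\Lambda)-(n-T)\le-2\Lambda .
$$
As $\E X_{T+1}=0$, it follows that $2\,\E\Lambda\le\frac12\E|X_{T+1}|\le\frac12(\E X_{T+1}^2)^{1/2}$.

Under $(\sigma,\tau)$ one has $Z_{m+1}-Z_m=\E(Y_{m+1}-Y_m\mid h_m,i_m)$. Hence
$$
\E X_{T+1}^2=\sum_{m\le T}\E(X_{m+1}-X_m)^2\le\sum_{m\le T}\E(Y_{m+1}-Y_m)^2 .
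$$
If the state does not change, $|Y_{m+1}-Y_m|\le2$. If it changes within a level, which happens $O(n^{1/k})$ times in expectation, this increment is $O(n^{1-1/k})$. If the level changes, its absolute value is at most $n/N+O(n^{1-1/k})$. Thus
$$
\E X_{T+1}^2\le(4k+1)n^2/N+o(n^2),
$$
and (\ref{loss}) gives $\gamma_n(1/2)\ge1/2-\sqrt{(k+1)/N}-o(1)$.

Finally $\gamma_n(0)=0$, $0\le\gamma_n(1)\le4K/n\to0$, and $|\gamma_n(t)-\gamma_n(t')|\le|t-t'|+1/n$. This yields ii).
\fin

\section{Extensions}

\subsection{Discounted case}
The same game shows that the theorem of \cite{COZ} does not extend to $\lambda^{1-\delta}$-optimal strategies, for any fixed $\delta>0$.

\begin{theo}
Assume that $\varepsilon_\lambda/\lambda^{1-1/k}\to\infty$ as $\lambda\to0$. The $\lambda$-discounted game $G(k,1)$ starting from $a_0$ has value $0$. For $\lambda$ small it admits an optimal strategy of player 1 and an $\varepsilon_\lambda$-optimal strategy of player 2 such that, with $C$ depending only on $k$,
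$$
\liminf_{\lambda\to0}\ \E\sum_{m\le t/\lambda}\lambda(1-\lambda)^{m-1}f_m\ge1-e^{-t}-Ct^2,\qquad t\in[0,1/2].
$$
\end{theo}

\pf
Let $v_\lambda$ be the discounted value, $V=v_\lambda/\lambda$ and $n=[1/\lambda]$. As in Step 1, $V(a_0)=0$. Put $U=(1-\lambda)/\lambda$ and $W=(1-\lambda)V(b_0)>0$. Shapley's equation reads $V(b_0)=1+W-\pi$, that is, $\pi=1-v_\lambda(b_0)$. By (\ref{pi}), $W=O(n^{1-1/k})$. Hence $\pi\to1$, and (\ref{pi}) shows that $W$ has the exact order $n^{1-1/k}$.

Define $\sigma$, $\tau$ and $Z$ as in Step 2, using these $U$ and $W$ at every stage. The role of $X_{m+1}-X_m$ is now played by
$$
f_m+(1-\lambda)V(s_{m+1})-V(s_m)-(Z_{m+1}-Z_m).
$$
Its conditional mean is nonnegative under $\sigma$ and zero under $\tau$, against any opponent. Its sum with weights $\lambda(1-\lambda)^{m-1}$ equals the discounted payoff minus $\lambda^2\sum_m(1-\lambda)^{m-1}Z_{m+1}$. The bounds on $Z$ are unchanged, so $\sigma$ guarantees $0$ and $\tau$ guarantees $4K\lambda\le\varepsilon_\lambda$.

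Steps 3 and 4 use only (\ref{exit}) and the orders of $U$ and $W$. They give $\E\sum_{m\le tn}(1-f_m)\le(Ct^2+o(1))n$. The terms $1-f_m$ are nonnegative and the weights are at most $\lambda$, so the result follows.
\fin

\subsection{The exact threshold}
We first give two lemmas, valid in every finite game. The first says that constant factors in $\varepsilon_n$ do not matter.

\begin{lem}\label{scale}
For $\rho\ge1$ one has $\Delta_n(\rho\varepsilon)\le8\rho^2\Delta_n(\varepsilon)$.
\end{lem}

\pf
Take a pair of $\rho\varepsilon$-optimal strategies. Let each player, independently, follow his strategy with probability $\theta$ and a fixed optimal strategy otherwise. The new strategies are $\theta\rho\varepsilon$-optimal. So $\gamma_n(t)-tv(s)$ is a polynomial of degree at most $2$ in $\theta$, bounded in absolute value by $\Delta_n(\varepsilon)$ on $[0,1/\rho]$. Lagrange interpolation at $0$, $1/(2\rho)$ and $1/\rho$ gives the bound at $\theta=1$.
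\fin

Now let $\sigma,\tau$ be $\varepsilon$-optimal in $\Gamma_n(s_1)$. Denote by $x_m,y_m$ the mixed actions that they prescribe after $h_m$, and define $Y_m$ by (\ref{Y}). With $L=n-m$, let
$$
M_m(i,j)=f(s_m,i,j)+\sum_{s'}q(s'|s_m,i,j)V_L(s')-V_{L+1}(s_m).
$$
Matrices are extended bilinearly to mixed actions. Given $R>0$, call $i$ {\bf bad} at stage $m$ if $|M_m(i,y_m)|>R$, and call $j$ bad if $|M_m(x_m,j)|>R$. The other actions are good. Let $\beta_m=x_m(\text{bad})+y_m(\text{bad})$, and let $\zeta$ be the first stage at which a bad action is played ($\zeta=\infty$ if there is none).

\begin{lem}\label{bad}
For every stopping time $\nu\le n+1$ of $(h_m)$, one has $|\E Y_\nu-V_n(s_1)|\le n\varepsilon$. Moreover
$$
\Pr(\zeta\le n)\le\E\sum_{m\le\min(\zeta,n)}\beta_m\le4n\varepsilon/R .
$$
\end{lem}

\pf
Let $Y^+_m$ be $\sum_{l<m}f_l$ plus the largest expected total that player 1 can obtain in stages $m,\dots,n$ against the continuation of $\tau$ after $h_m$. Define $Y^-_m$ symmetrically from $\sigma$. Then $Y_m^-\le Y_m\le Y_m^+$ and $|Y_1^\pm-V_n(s_1)|\le n\varepsilon$. Moreover
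$$
\E(Y^+_{m+1}\mid h_m,i_m)\le Y^+_m,\qquad \E(Y^-_{m+1}\mid h_m,j_m)\ge Y^-_m .
$$
The first claim follows by optional stopping.

Put $D_m=Y_m^+-Y_m^-$ and $D'_m=Y_m^+-\E(Y^-_{m+1}\mid h_m,i_m)$. The sequence $D_1,D_1',D_2,D_2',\dots$ is a nonnegative supermartingale, with $D_1\le2n\varepsilon$. Also
$$
M_m(i_m,y_m)=\E(Y_{m+1}\mid h_m,i_m)-Y_m\in[-D_m',D_m].
$$
By the maximal inequality, player 1 ever plays a bad action with probability at most $2n\varepsilon/R$. The same holds for player 2. The middle term in the statement is the expected number of players who play a bad action at stage $\zeta$, so both inequalities follow.
\fin

Let $\varepsilon=\varepsilon_n\to0$ and $T=[tn]$. The first claim with $\nu=T+1$ gives
\begin{equation}\label{red}
\gamma_n(t)-tv(s_1)=(1-t)\bigl(v(s_1)-\E v(s_{T+1})\bigr)+o(1).
\end{equation}
The trajectories are $1$-Lipschitz up to $1/n$. So, to prove ${\bf P}(\varepsilon_n)$, it is enough to fix $t<1$ and to show that $\E v(s_{T+1})-v(s_1)\to0$ along every sequence of initial states and $\varepsilon_n$-optimal pairs. In such proofs $m\le T$, so $L$ is of order $n$, and constants may depend on $t$. We always choose $R\to\infty$ with $n\varepsilon_n=o(R)$, so that the bound of Lemma \ref{bad} tends to $0$.

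\begin{theo}\label{exact}
In $G(k,N)$, ${\bf P}(\varepsilon_n)$ holds if and only if $\varepsilon_n=o(n^{-1+1/k})$.
\end{theo}

\pf
Assume ${\bf P}(\varepsilon_n)$. By Lemma \ref{scale}, ${\bf P}(\rho_n\varepsilon_n)$ holds for some $\rho_n\to\infty$. If $\varepsilon_n\ge cn^{-1+1/k}$ along a subsequence, this contradicts Theorem \ref{main} i) applied to the errors $c\rho_nn^{-1+1/k}$.

Conversely, let $\varepsilon_n=o(n^{-1+1/k})$ and choose $R=o(n^{1/k})$. Since $v$ is the level, it suffices to show that the expected number of changes of level in the stages $m\le\min(\zeta,T)$ tends to $0$. All counts below refer to these stages.

In $a_r$, let $x$ and $y$ be the probabilities with which the two players go. Up to an error at most $1$,
$$
M_m(\go,y_m)=-yU,\qquad M_m(x_m,\go)=W-x(W+U).
$$
If $\go$ is bad for player 2, then $y\le\beta_m$. Otherwise $x$ has the exact order $n^{-1/k}$, because $R=o(W)$. In that case either $\go$ is bad for player 1 and $x\le\beta_m$, or it is good and $y\le(R+1)/U$. In all cases
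$$
y\le C(R/n+n^{1/k}\beta_m),\qquad xy\le C(Rn^{-1-1/k}+\beta_m).
$$
By Lemma \ref{bad}, the expected number of decreases is $o(1)$, and the expected number of entries into delays is $o(n^{1/k})$. The expected number of returns from delays exceeds the latter by at most $1$.

In $b_r$, let $d=k-1$ and let $e_m$ be the probability of a return. The entries of $M_m$ are $\pi_L$, $\pi_L-W$ and $\pi_L+U-W$, with $\pi_L\ge0$ and $U-W\ge cn$. Let $i,j$ be good, with $i+j>d$, and put $\xi=x_m(i)y_m(j)$. Since $i$ is good,
$$
(U-W)\,y_m(j)\le R+Wy_m(d-i),
$$
hence $(U-W)\xi\le Rx_m(i)+We_m$. Symmetrically $(U-W)\xi\le Ry_m(j)+We_m$. So $(U-W)\xi\le R\sqrt\xi+We_m$, which implies
$$
\xi\le C(R^2/n^2+n^{-1/k}e_m).
$$
The pairs containing a bad action have total probability at most $\beta_m$. Since $R^2=o(n)$ and $\E\sum e_m=o(n^{1/k})$, the expected number of increases is $o(1)$.
\fin

\subsection{Other exponents}

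\begin{theo}\label{rat}
For every rational $\kappa\in(0,1)$ there is a finite game in which ${\bf P}(\varepsilon_n)$ holds if and only if $\varepsilon_n=o(n^{-1+\kappa})$. For $\kappa=2^{-\ell}$, one can take $\ell+2$ states and two actions per player.
\end{theo}

\pf
Write $\kappa=\prod_{l=1}^\ell d_l/(d_l+1)$ with integers $d_l\ge1$. For $\kappa=p/k$ one can use $p,p+1,\dots,k-1$, and for $\kappa=2^{-\ell}$ one can take every $d_l=1$.

The states are $a,b_1,\dots,b_{\ell+1}$. The last one is absorbing with payoff $1$. For $l\le\ell$, $b_l$ is a delay of order $d_l$ with exits $a$ and $b_{l+1}$. In $a$, player 1 waits (payoff $0$) or pays (payoff $-1$), while player 2 waits (the state remains $a$) or goes (the next state is $b_1$).

As before $V_L(a)=0$. Lemma \ref{delay}, applied backwards along the chain, gives $V_L(b_l)\asymp L^{\kappa_l}$, where $\kappa_l=\prod_{l'\ge l}d_{l'}/(d_{l'}+1)$. So $v=0$ except in $b_{\ell+1}$. Let $p_n$ be the probability of absorption during the first $T$ stages. By (\ref{red}), the question is whether $p_n\to0$ from the non-absorbing states.

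Let $\varepsilon_n=o(n^{-1+\kappa})$ and choose $R=o(n^\kappa)$. Then $\go$ is bad, so with probability tending to $1$ the play does not leave $a$ during the first $T$ stages. Let $\nu$ be the first stage in $\{a,b_{\ell+1}\}$, or $n+1$ if there is none. One has $Y_\nu\ge0$, and $Y_\nu=n$ if $s_\nu=b_{\ell+1}$. By Lemma \ref{bad}, this last event has probability at most $v_n(s_1)+\varepsilon_n\to0$. Hence $p_n\to0$, and ${\bf P}(\varepsilon_n)$ holds.

For the converse, start from $a$ with $Z_1=0$. In the delays the players use $z_L$, and $Z$ does not move. In $a$ they play $(\wait,\go)$ if $Z_m<1$ and $(\pay,\wait)$ otherwise, and
$$
Z_{m+1}=Z_m+f_m+\1_{j_m=\go}V_L(b_1).
$$
Then $Y-Z$ is a martingale as soon as one player conforms. If player 1 conforms, $Z\ge0$. If player 2 conforms, $Z\le Cn^\kappa$. So both strategies are $Cn^{-1+\kappa}$-optimal.

Take $T=[n/2]$ and count in the first $T$ stages. Let $B_0$ and $B_l$ be the expected times spent in $a$ and in $b_l$, and let $E_l$ be the expected number of entries into $b_l$. Thus $E_{\ell+1}=p_n$, and $\kappa_{\ell+1}=1$. One has
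$$
B_l\le Cn^{\kappa_{l+1}}E_{l+1}\quad(0\le l\le\ell),\qquad
E_l\le1+Cn^{-\kappa_l}B_l\quad(1\le l\le\ell).
$$
For $l=0$ the first inequality holds because $Z\ge0$. The others follow from the bounds on the transitions in Lemma \ref{delay}. By backward induction, $B_l\le Cnp_n+o(n)$ for all $l\le\ell$. As $\sum_{l\le\ell}B_l\ge T(1-p_n)$, we get $\liminf p_n>0$. So $\liminf\Delta_n(Cn^{-1+\kappa})>0$, and Lemma \ref{scale} concludes.
\fin

\section{General finite games}

\subsection{Any number of states}
No finite game requires more precision than the games $G(k,1)$ taken together.

\begin{theo}\label{all}
Every finite game satisfies ${\bf P}(n^{-1+\delta})$ for some $\delta>0$ depending on the game. Consequently, the following are equivalent:

i) ${\bf P}(\varepsilon_n)$ holds in all finite games;

ii) ${\bf P}(\varepsilon_n)$ holds in all finite games with two non-absorbing states;

iii) $\varepsilon_n=O(n^{-1+\delta})$ for every $\delta>0$.
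\end{theo}

\pf
The equivalence follows from the first assertion and Theorem \ref{exact}. For the first assertion we use the following lemma.

\begin{lem}\label{sa}
Let $A(z)$, $z\ge1$, be a matrix with $C^1$ semi-algebraic entries. There are $C,\delta>0$ such that, for $z$ large and all mixed actions $x,y$, the quantity $F=z|A'(z)(x,y)|$ satisfies:

a) $F\le C(1+S)$, where $S=\sum_ix(i)|A(z)(i,y)|+\sum_jy(j)|A(z)(x,j)|$;

b) $F\le z^{-3\delta}$ if $H\le z^{3\delta}$, where $H$ is the largest of the numbers $|A(z)(i,y)|$ with $x(i)>0$ and $|A(z)(x,j)|$ with $y(j)>0$.
\end{lem}

To prove it, recall (see \cite{BCR}) that a semi-algebraic function $\varphi$ has a Puiseux expansion at infinity. Hence $z\varphi'=O(|\varphi|)$, and $z\varphi'\to0$ if $\varphi$ is bounded.

Let first $x(z),y(z)$ be semi-algebraic curves. For $z$ large they are $C^1$ and have constant supports. Put $\varphi_i=A(i,y)$, $\psi_j=A(x,j)$ and $w=A(x,y)$, so that $|w|\le\min(S,H)$. The product rule gives
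$$
A'(x,y)=\sum_ix(i)\varphi_i'+\sum_jy(j)\psi_j'-w' .
$$
So along the curve $F/(1+S)$ is bounded, and $F\to0$ if $H$ is bounded. If $H$ is unbounded, it tends to infinity. In both cases $\min(F,1/(1+H))\to0$.

The suprema over $(x,y)$ of $F/(1+S)$ and of $\min(F,1/(1+H))$ are finite semi-algebraic functions of $z$. By semi-algebraic selection, each is attained up to a factor $2$ along some semi-algebraic curve. So the first is bounded for $z$ large, which is a). The second tends to $0$, hence is eventually at most $z^{-4\delta}$ for some $\delta>0$. This implies b) and proves the lemma.

\smallskip
By Bewley and Kohlberg \cite{BK2}, there are an integer $p\ge1$ and vectors $c_l$ such that $\Phi(z)=zv+\sum_{l=1}^{p-1}c_lz^{l/p}$ satisfies $\|V_L-\Phi(L)\|_\infty=O(\log L)$. Apply Lemma \ref{sa} to the matrices
$$
A_s(z)(i,j)=\sum_{s'}q(s'|s,i,j)\Phi(z)(s')-\Phi(z)(s),
$$
with one $\delta<1/3$ for all states $s$. Take $\varepsilon_n=n^{-1+\delta}$ and $R=n^{2\delta}$.

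At a stage $m\le T$, write $A=A_{s_m}(L)$ and $A'=A'_{s_m}(L)$. The entries of $A$, of $A'$ and of $A-M_m$ are respectively $O(n)$, $O(1)$ and $O(\log n)$. We claim that
\begin{equation}\label{drift}
|A'(x_m,y_m)|\le C(n^{-1-3\delta}+\beta_m).
\end{equation}
If $\beta_m\ge R/n$, then $1+S=O(R+n\beta_m)=O(n\beta_m)$, and a) applies. If $\beta_m<R/n$, condition $x_m$ and $y_m$ on the good actions. This moves them by $O(\beta_m)$, so the new pair has $H=O(R)$. For $n$ large b) applies to it, and (\ref{drift}) follows.

Let $\phi_m=\Phi'(n-m+1)(s_m)$. Since $\Phi''(z)=O(z^{-1-1/p})$,
$$
\E(\phi_{m+1}-\phi_m\mid h_m)=A'(x_m,y_m)+O(n^{-1-1/p}).
$$
Sum over $m\le\min(\zeta,T)$, a condition that depends only on $h_m$. By (\ref{drift}) and Lemma \ref{bad}, $\E\phi_{\min(\zeta,T)+1}-\phi_1\to0$. As $\Pr(\zeta\le T)\to0$ and $\Phi'(z)\to v$, we obtain $\E v(s_{T+1})-v(s_1)\to0$.
\fin

\subsection{Absorbing games}
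A game is absorbing if all its states but one are never left. The next result shows that two non-absorbing states are needed to push the threshold below $n^{-1/2}$.

\begin{theo}\label{abs}
${\bf P}(\varepsilon_n)$ holds in all finite absorbing games if and only if $\varepsilon_n=o(n^{-1/2})$.
\end{theo}

\pf
Let $\varepsilon_n=o(n^{-1/2})$. Choose $R=o(\sqrt n)$, and then $Q\to\infty$ with $QR=o(\sqrt n)$. Consider a stage $m\le T$ in the non-absorbing state $s$, and write $x,y$ for $x_m,y_m$. Let $p(i,j)$ be the probability of absorption, let $\mu_m=p(x,y)+1/n$, and put
$$
A(i,j)=\sum_{s'}q(s'|s,i,j)\bigl(V_L(s')-V_L(s)\bigr).
$$
Entrywise, $|A-M_m|\le2$ and $|A|\le2Lp$. Since $v_L\to v$,
$$
\E(v(s_{m+1})-v(s)\mid h_m)=A(x,y)/L+o(\mu_m).
$$

For $\xi>0$, let $\chi(\xi)$ be the point of $[0,1]$ nearest to $\frac12-\frac{\log(\xi/\sqrt{\mu_m})}{2\log Q}$. Then
$$
\xi\chi(\xi)\le Q\sqrt{\mu_m},\qquad |1-\chi(\xi)-\chi(\xi')|\le\frac{|\log(\xi\xi'/\mu_m)|}{2\log Q}.
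$$
With sums taken over the supports, $A(x,y)$ equals
\begin{multline*}
\sum_i\chi(x(i))\,x(i)A(i,y)+\sum_j\chi(y(j))\,y(j)A(x,j)\\
+\sum_{i,j}\bigl(1-\chi(x(i))-\chi(y(j))\bigr)x(i)y(j)A(i,j).
\end{multline*}
Separating good and bad actions, the first two sums are $O(QR\sqrt{\mu_m}+n\beta_m)$. Here $QR\sqrt{\mu_m}=o(n\mu_m)$, because $\mu_m\ge1/n$. In the third sum only the pairs with $p(i,j)>0$ contribute, and for them $x(i)y(j)/\mu_m\le1/p(i,j)$. As $\xi\log\xi$ is bounded on bounded intervals, this sum is $O(n\mu_m/\log Q)$.

So the conditional drift of $v$ is $o(\mu_m)+O(\beta_m)$, uniformly over stages and histories. The sum of the $\mu_m$ over the stages spent in $s$ has expectation at most $2$. By Lemma \ref{bad}, $\E v(s_{T+1})-v(s_1)\to0$.

\smallskip
For the converse, consider the absorbing game with actions $\wait,\pay,\go$ and payoff $\1_{j=\pay}-\1_{i=\pay}$, in which $(\go,\go)$ leads to an absorbing payoff $-1$ and no other pair absorbs. Its value is $0$, since both players can wait. Use the strategies of Step 2 of Section 3, with $K=2\sqrt n$ and $x=y=n^{-1/2}$. Before absorption, update the account by
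$$
Z_{m+1}=Z_m+f_m-\1_{\rm bet}\,Lx\,(\1_{i_m=\go}+\1_{j_m=\go}-x).
$$
At a bet the increment of $Y-Z$ is $-L(\1_{i_m=\go}-x)(\1_{j_m=\go}-x)$. At a settlement it is $0$ if one player conforms. So $Y-Z$ is a martingale whenever one player conforms. As before, $Z\ge0$ under $\sigma$ and $Z\le4K$ under $\tau$. Hence both strategies are $8n^{-1/2}$-optimal.

Take $T=[n/2]$ and define $B,B'$ as in Step 3. A settlement lowers $|Z-2K|$ by $1$, and a bet raises it by at most $3$ in expectation. So $B'\le2K+3B$. The probability of absorption during the first $T$ stages is $p_n=B/n$, and $B+B'\ge T(1-p_n)$. Hence $\liminf p_n\ge1/9$. By (\ref{red}), $\liminf\Delta_n(8n^{-1/2})\ge1/18$, and Lemma \ref{scale} concludes.
\fin

\subsection{Conjecture}
We have not determined the threshold of an arbitrary finite game. We conjecture that either ${\bf P}(\varepsilon_n)$ holds for all $\varepsilon_n\to0$, or there is a rational $\alpha>0$ such that it holds exactly when $\varepsilon_n=o(n^{-\alpha})$. By Theorem \ref{all} such an $\alpha$ is less than $1$, and by Theorem \ref{rat} every rational number in $(0,1)$ occurs.

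\end{document}
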